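# A short proof of the golden-ratio RIP bound for iterative hard thresholding with partially known support

Claude

*Autonomous unpublished manuscript*

*Abstract.* We give a short proof of the error bound of Ma, Zhang, Yang and Jiang for iterative hard thresholding with partially known support and step size $\mu>0$ (IHT$^\mu$-PKS). Suppose that $k$ of the $s$ support indices of a sparse signal are known and that the iteration starts at zero. The bound says that if $\delta_{3s-2k,\mu}<(\sqrt5-1)/(4\mu)$, then the error decays at a geometric rate below $1/2$, up to a multiple of the noise level. Its difficult ingredient is a thresholding inequality whose constant is the golden ratio. We derive this inequality from one quadratic identity and the observation that enlarging the entries of a vector cannot bring it closer to a coordinate subspace. The proof is self-contained, keeps all the constants, and involves no case analysis or extremal problem.

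*Keywords*: iterative hard thresholding; partially known support; restricted isometry property; golden ratio

*MSC 2020*: 94A12, 90C26

## 1. Introduction

Compressed sensing is concerned with recovering a vector $x\in\mathbb R^n$ with at most $s$ nonzero entries from measurements $y=Ax+e\in\mathbb R^m$. Here $e$ is noise and $m$ is typically much smaller than $n$. Recovery guarantees are commonly stated through the restricted isometry property (RIP) [2], as upper bounds on a restricted isometry constant $\delta_r$ of $A$.

One of the simplest recovery methods is iterative hard thresholding (IHT),

$$x^{(t+1)}=H_s\big(x^{(t)}+A^\top(y-Ax^{(t)})\big),$$

where $H_s$ keeps $s$ entries of largest modulus and erases the rest. Blumensath and Davies [1] obtained the geometric rate $1/2$ when $\delta_{3s}<1/\sqrt{32}$. For the same rate, the analysis of Foucart [4] allows $\delta_{3s}<1/(2\sqrt3)$, and that of Zhao and Luo [10] allows $\delta_{3s}<(\sqrt5-1)/4$.

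Sometimes $k$ indices of the support are available in advance [9]. Carrillo, Polania and Barner [3] adapted IHT to this situation by never erasing those entries, and they analyzed the resulting algorithm, IHT-PKS, under the condition $\delta_{3s-2k}<1/\sqrt{32}$. Ma, Zhang, Yang and Jiang [5, Theorem 3.1] raised the threshold to $(\sqrt5-1)/4$ and allowed a general step size. The constant in both [5] and [10] comes from the golden ratio

$$\phi=\frac{1+\sqrt5}{2}=\sqrt{\frac{3+\sqrt5}{2}},\qquad 1+\phi=\phi^2,\qquad 1+\phi^{-1}=\phi, \tag{1.1}$$

which bounds the factor by which thresholding can increase the distance to a sparse vector.

In this paper we give a simpler proof of the theorem of [5], with the same constants. The golden-ratio inequality takes two displayed formulas, and the theorem then follows from the definition of the restricted isometry constants. No earlier result is used in either step.

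Section 2 fixes the notation and reviews the earlier proofs. Section 3 describes the algorithm and states the results, and Section 4 concludes. The complete proofs are in the Appendix.

## 2. Related work

This section recalls the restricted isometry constants and the known approaches to the golden-ratio inequality. Our notation is collected in Table 1.

| Notation | Meaning |
|---|---|
| $[n]$ | The index set $\{1,\dots,n\}$ |
| $S^c$; $\lvert S\rvert$ | The complement of $S$ in $[n]$; the number of elements of $S$ |
| $v_S$ | The vector obtained from $v$ by erasing the entries outside $S$ |
| $A_S$ | The matrix formed by the columns of $A$ with indices in $S$ |
| $\operatorname{supp}(v)$ | The set of indices of the nonzero entries of $v$ |
| $\lVert\cdot\rVert$ | The Euclidean norm of a vector, or the induced norm of a matrix |

Table 1. Notation.

**2.1. Restricted isometry constants.** We use the step-size dependent constants of [5]. For $\mu=1$ they reduce to the usual ones of [2].

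**Definition 2.1.** For $A\in\mathbb R^{m\times n}$, an integer $r\ge1$ and $\mu>0$, put

$$\delta_{r,\mu}=\max_{S\subset[n],\ |S|\le r}\big\|A_S^\top A_S-\mu^{-1}I\big\|,\qquad \delta_r=\delta_{r,1}. \tag{2.1}$$

**2.2. The golden-ratio inequality.** For an $s$-sparse $x$ and any $v$, the triangle inequality gives $\|x-H_s(v)\|\le2\|x-v\|$. Shen and Li [7, Theorem 1] showed that $2$ can be replaced by $\phi$, as a special case of a bound that allows the thresholding level to exceed $s$. They divide the indices into four classes and minimize an auxiliary quadratic function of $x$. They then solve a quadratic inequality for the ratio of the two errors and compare the average sizes of the entries in two of the classes. The proof in [5] carries out these steps in the presence of a known support.

The most direct earlier proof that we know is due to Zhao and Luo [10, Lemmas 2.1 and 2.2], and it is the one invoked in recent work such as [6]. They divide the union of the two supports into three parts, bound the error on one part by the root of a quadratic equation, and maximize a rational function by calculus. These steps can be shortened with the triangle inequality and a $2\times2$ eigenvalue computation, but the argument still estimates the pieces separately and then optimizes over their relative sizes. Traonmilin, Aujol and Guennec [8] also treat the inequality, within a general study of restricted Lipschitz constants of projections.

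Our argument completes a square in $x$, and this idea has precedents. The vector $v_S+\phi v_{S^c}$ that appears below agrees, on the support of $x$, with the stationary point in [7] and [5] when their squared error ratio equals $\phi^2$. As we recall it, the analysis in [8] also maximizes the corresponding quadratic function over sparse vectors. Our simplification is to leave this extremal problem unsolved, because an entrywise comparison already gives the sharp bound.

## 3. The RIP bound for IHT$^\mu$-PKS

We first describe the algorithm and then state the thresholding lemma and the error bound.

**3.1. Iterative hard thresholding with partially known support.** Let $1\le s\le n$, and let $T_0\subset[n]$ be the known part of the support, with $k=|T_0|\le s$. Call an index set *admissible* if it contains $T_0$ and has $s$ elements.

For $a\in\mathbb R^n$, put $H^{T_0}_{s-k}(a)=a_S$, where $S$ consists of $T_0$ and the indices of $s-k$ entries of $a$ of largest modulus outside $T_0$. Ties may be broken arbitrarily. Thus $S$ is admissible, and

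$$\|a_T\|\le\|a_S\|\quad\text{for every admissible }T. \tag{3.1}$$

**Algorithm 1.** IHT$^\mu$-PKS [3], [5]

**Input:** $A$, $y$, $s$, $T_0$ and a step size $\mu>0$.

1: Set $x^{(0)}=0$.

2: For $t=0,1,2,\dots$, compute

$$x^{(t+1)}=H^{T_0}_{s-k}\big(x^{(t)}+\mu A^\top(y-Ax^{(t)})\big).$$

**Output:** The iterate at which the computation is stopped.

**3.2. RIP-based bound.** The following lemma contains the whole difficulty. It makes no reference to cardinalities or to $T_0$, so the known support needs no special treatment.

**Lemma 3.1.** *Let $S,T\subset[n]$ and $x,v\in\mathbb R^n$. If $\operatorname{supp}(x)\subset T$ and $\|v_T\|\le\|v_S\|$, then*

$$\|x-v_S\|\le\phi\,\|x-v\|. \tag{3.2}$$

*Proof.* See the Appendix. □

**Theorem 3.1** ([5]). *Let $x\in\mathbb R^n$ be supported in a set $T\supset T_0$, where $|T|=s$ and $|T_0|=k$. Let $y=Ax+e$ with $\|e\|\le\varepsilon$, let $\mu>0$, and put $\alpha=\phi\mu\,\delta_{3s-2k,\mu}$. If $\alpha<1$, then the iterates of Algorithm 1, started at $x^{(0)}=0$, satisfy for every $t\ge0$*

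$$\|x-x^{(t)}\|\le\alpha^t\|x\|+\beta\varepsilon,\qquad \beta=\phi\mu\sqrt{1+\delta_{2s-k}}\;\frac{1-\alpha^t}{1-\alpha}. \tag{3.3}$$

*In particular, if $\delta_{3s-2k,\mu}<(\sqrt5-1)/(4\mu)$, then (3.3) holds with $\alpha<1/2$.*

*Proof.* See the Appendix. □

**Remark 3.1.** By (1.1), $\alpha$ and $\beta$ are exactly the constants of [5, Theorem 3.1]. The zero starting point and the range $\alpha<1$ both appear in the proof given there. Our proof also applies to any $x^{(0)}$ supported in an admissible set, with $\|x-x^{(0)}\|$ in place of $\|x\|$.

**Remark 3.2.** An inequality of the form (3.2) cannot be bypassed. For $A=I$, $\mu=1$, $k=0$ and $t=1$, the theorem itself says that $\|x-H_s(x+e)\|\le\phi\|e\|$. The constant in (3.2) is optimal, as is known from [7] and [10]: equality holds for $v=(1,1)$, $x=(0,\phi)$, $S=\{1\}$ and $T=\{2\}$.

**Remark 3.3.** The proof explains where the golden ratio comes from. With an arbitrary weight $\lambda>0$ in place of $\phi$, it gives

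$$\|x-v_S\|^2\le(1+\lambda)\|x-v\|^2+(1+\lambda^{-1}-\lambda)\|v_{S^c}\|^2,$$

and $\lambda=\phi$ is the weight at which the last coefficient vanishes.

## 4. Conclusion

We have proved the error bound for IHT$^\mu$-PKS from first principles and with no loss in the constants. The decomposition of the supports and the optimization in earlier proofs are replaced by one entrywise comparison and one identity. Since the thresholding step enters Lemma 3.1 only through (3.1), the lemma applies unchanged to the exact projection onto vectors supported in any prescribed family of index sets.

## 5. Appendix

*Proof of Lemma 3.1.* Put $d=v-x$ and $u=v_{S^c}$, so that $v_S-x=d-u$. Outside $T$ the vector $x$ vanishes, so there each entry of $d+\phi^{-1}u=v_S+\phi v_{S^c}-x$ is the corresponding entry of $v$ multiplied by $1$ or by $\phi>1$. Hence

$$\|d+\phi^{-1}u\|\ge\|v_{T^c}\|\ge\|v_{S^c}\|=\|u\|, \tag{5.1}$$

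where the second inequality is the hypothesis $\|v_T\|\le\|v_S\|$ written for the complements. On the other hand, the cross terms cancel in the following sum, and (1.1) gives

$$\|d-u\|^2+\phi\,\|d+\phi^{-1}u\|^2=(1+\phi)\|d\|^2+(1+\phi^{-1})\|u\|^2=\phi^2\|d\|^2+\phi\,\|u\|^2. \tag{5.2}$$

By (5.1), the second term on the left is at least $\phi\|u\|^2$. Therefore $\|d-u\|^2\le\phi^2\|d\|^2$, which is (3.2). □

What remains is the standard contraction argument for IHT [1], [4], with the count of indices from [3]. We give it in full.

*Proof of Theorem 3.1.* Fix $t\ge0$, and put $r=x-x^{(t)}$ and $a=x^{(t)}+\mu A^\top(y-Ax^{(t)})$. Then $x^{(t+1)}=a_S$ for an admissible $S$ satisfying (3.1), and $x^{(t)}$ is supported in some admissible set $R$. Let $B=S\cup T$ and $W=R\cup S\cup T$. Each of $R$, $S$ and $T$ adds $s-k$ indices to $T_0$, so $|B|\le2s-k$ and $|W|\le3s-2k$.

The vector $v=a_B$ has $v_S=a_S$ and $v_T=a_T$. By (3.1), Lemma 3.1 applies to it and gives

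$$\|x-x^{(t+1)}\|\le\phi\,\|(a-x)_B\|. \tag{5.3}$$

Since $y=Ax+e$, we have

$$a-x=\mu\,(A^\top A-\mu^{-1}I)\,r+\mu A^\top e.$$

The set $W$ contains both $B$ and $\operatorname{supp}(r)$. Hence (2.1) yields

$$\big\|\big((A^\top A-\mu^{-1}I)r\big)_B\big\|\le\|A_W^\top A_W-\mu^{-1}I\|\,\|r\|\le\delta_{3s-2k,\mu}\|r\|,$$

$$\|(A^\top e)_B\|\le\|A_B^\top A_B\|^{1/2}\,\|e\|\le\sqrt{1+\delta_{2s-k}}\;\varepsilon.$$

Inserting these two bounds in (5.3), we obtain

$$\|x-x^{(t+1)}\|\le\alpha\,\|x-x^{(t)}\|+\phi\mu\sqrt{1+\delta_{2s-k}}\;\varepsilon.$$

Iterating from $x^{(0)}=0$ and summing the geometric series gives (3.3). The last assertion follows from $\phi(\sqrt5-1)/4=1/2$. □
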